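# Euclidean movement to connectivity: a constant factor for the maximum and tight hardness for the sum

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $m$ point robots in a Euclidean space, we want to move them so that their unit disk graph becomes connected. ConMax minimizes the longest move and ConSum minimizes the sum of the moves. Anari, Fazli, Ghodsi and Safari gave $O(m)$-approximations for both problems and conjectured that both admit constant factors. We prove the conjecture for ConMax and refute it for ConSum unless $\mathcal P=\mathcal{NP}$. Our ConMax algorithm is deterministic and does not enlarge the communication range. Its factor is a large absolute constant, and it runs in polynomial time even when the dimension is part of the input. ConSum is NP-hard to approximate within $m^{1-\eta}$ for every $\eta>0$, already in the plane. More generally, for each fixed $r\ge1$, the $\ell_r$ norm of the moves can be approximated within $O(m^{1/r})$, and a factor $m^{1/r-\eta}$ is NP-hard.

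**Keywords** Movement minimization · Unit disk graphs · Approximation algorithms · Inapproximability · Matroid intersection

## 1 Introduction

A group of robots has lost radio contact. Two robots can exchange messages when they are at most one unit apart, and any robot can relay messages for the others. We want to restore contact with as little movement as possible. The longest move measures the time this takes, and the total movement measures the energy.

**Definition 1** Robots $1,\dots,m$ start at the *input points* $p_1,\dots,p_m\in\mathbb Q^d$. A *placement* assigns a point $q_i\in\mathbb R^d$ to each robot. Robots $i$ and $j$ are *adjacent* if $|q_i-q_j|\le1$, where $|\cdot|$ is the Euclidean norm. The placement is *connected* if the resulting unit disk graph is connected. There are no obstacles, and robots may share a location.

**Definition 2** ConMax asks for a connected placement minimizing $\max_i|q_i-p_i|$, which we call its *movement*. We write $OPT$ for this optimum. For $r\ge1$, the problem $\mathrm{Con}_r$ minimizes $(\sum_i|q_i-p_i|^r)^{1/r}$ instead. ConSum is $\mathrm{Con}_1$.

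The exact range makes these problems delicate. Consider a chain of robots at spacing $1+\varepsilon$, with $\varepsilon$ tiny. If the chain is straight, then $OPT=(m-1)\varepsilon/2$. If it zigzags at right angles, then $OPT=O(\varepsilon)$. So the lengths of the missing edges determine the optimum only up to a factor of order $m$, and an algorithm has to take their directions into account.

### 1.1 Other works

Movement problems were introduced by Demaine et al. (2009), mostly for pebbles moving on a graph. On graphs with $n$ vertices they showed that ConSum is hard to approximate within $n^{1-\eta}$. Berman et al. (2011) gave a constant-factor approximation for ConMax on graphs. In the graph setting a nonzero optimum is at least the communication range. Discretizing Euclidean space and applying their algorithm therefore leaves an additive error of the order of the range, which can be arbitrarily larger than $OPT$.

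Anari et al. (2016) studied the Euclidean problems. They obtained $O(m)$-approximations for both, a hardness factor of $2-\sqrt2/2$ for ConMax, and an FPTAS for the case where the edges to be created are prescribed. They ended with the conjecture that ConMax and ConSum have constant-factor approximations.

To our knowledge, $O(m)$ has remained the best worst-case factor for both problems. Engin and Isler (2018) obtained $O(\sqrt m)$ for ConMax on uniformly random inputs. Lin and Ding (2026) gave a branch-and-bound solver for ConMax. Hanaka et al. (2026) proved that a weighted version of ConSum is NP-hard in the plane, and conjectured that the unweighted version is NP-hard too. Chambers et al. (2017) studied the related problem in which the allowed regions are fixed and the range is minimized.

### 1.2 Our results

In Sect. 2 we prove that, for all fixed $r\ge1$ and $\eta>0$, it is NP-hard to approximate $\mathrm{Con}_r$ in the plane within $m^{1/r-\eta}$ (Theorem 1). For $r=1$ this shows that the exponent in the algorithm of Anari et al. is optimal unless $\mathcal P=\mathcal{NP}$. It also confirms the conjecture of Hanaka et al.

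In Sect. 3 we give a polynomial-time constant-factor approximation for ConMax, with a factor independent of $d$ (Theorem 4). It also approximates $\mathrm{Con}_r$ within $O(m^{1/r})$. There are two cases.

- When $OPT$ is small, we show that only the nearly straight paths of a spanning tree can make it expensive. We then avoid expensive straight paths by matroid intersection and local exchanges (Sect. 3.2).
- When $OPT$ is large, we show that some near-optimal solution puts every robot in the convex hull of four input points. This yields a graph of polynomial size in any dimension, to which we apply the algorithm of Berman et al. (Sect. 3.3).

## 2 Hardness results

We use two known facts.

**Lemma 1** (Dahlhaus et al. 1994) *Satisfiability is NP-complete for CNF formulas with a planar variable–clause incidence graph, clauses of size two or three, and exactly two positive occurrences and one negative occurrence of each variable.*

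**Lemma 2** (Tamassia 1987) *A connected plane graph of maximum degree four can be drawn in polynomial time on a grid of polynomial size, without crossings, with edges made of horizontal and vertical segments, and with the cyclic order at every vertex preserved.*

Hanaka et al. (2026) also encode satisfied clauses as components that become attached, and on the line they use long chains as objects that are costly to move. Inequality (2) below is an instance of the conic duality bound used by Lin and Ding (2026).

**Theorem 1** *For all fixed $r\ge1$ and $\eta>0$, it is NP-hard to approximate $\mathrm{Con}_r$ in the plane within a factor $m^{1/r-\eta}$. In particular, ConSum is NP-hard to approximate within $m^{1-\eta}$.*

*Proof* Take a formula as in Lemma 1 with $n$ variables. Let $L\ge20$ be an integer, to be fixed later, and put $\varepsilon=1/(100L)$.

*Switches.* A switch has a *center* robot at a point $o$ and several rays leaving $o$. Each ray is an arm or a tether.

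- An *arm* in the unit direction $u$ has robots at $o+(k+\varepsilon)u$ for $k=1,\dots,L$. We count the center as its robot number $0$.
- A *tether* in direction $u$ has robots at $o+0.9ku$ for $k=1,\dots,2L$.

A *crossing switch* has arms in the directions $(\pm1,0)$ and tethers in the directions $(0,\pm1)$. A *variable switch* uses the following five directions, in counterclockwise order:

$$a=(\tfrac{24}{25},-\tfrac7{25}),\quad a'=(\tfrac35,\tfrac45),\quad c=(-\tfrac35,\tfrac45),\quad z=(-\tfrac{24}{25},-\tfrac7{25}),\quad b=(0,-1).$$

It has a tether in direction $z$ and arms in the other four. Cyclically consecutive directions have inner product $7/25$ or $44/125$, and the other pairs have negative inner product. Moreover,

$$5c+5a'+8b=0,\qquad 8c+5a+5b=0. \tag{1}$$

In either switch, robots on different rays at distances $s,t\ge0.9$ from $o$ have squared distance at least $2st(1-44/125)>1.02^2$.

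Every arm except the $b$-arms has a *lead*. This is a chain of robots at spacing $0.9$. It starts at distance $0.9$ from the tenth robot of the arm, runs perpendicular to the arm until it is at distance $1.8$, and then runs outward, parallel to the arm, for $2L$ steps. Thus four chains, leads or tethers, leave each switch.

*Layout.* Fix a plane embedding of the incidence graph. Put a crossing switch on every edge, with its arms along the edge and its tethers pointing into the faces on the two sides. Put a variable switch on every variable, with $a,a'$ serving the positive occurrences and $c$ the negative one. Its tether points into the face between the edges of $c$ and $a$. Inside each face, join all tethers pointing into it by a tree of maximum degree three.

This gives a plane graph of size $O(n)$ and maximum degree four. Subdivide parallel edges, draw the graph by Lemma 2, and scale the drawing by $100L$. Insert each switch, rotated by a suitable multiple of $90^\circ$. Within a square of side $20L$ around it, extend its four chains to the four incident edges. The cyclic orders agree, so this can be done while keeping the extensions at distance at least $2$ from each other and from the arms. Finally, place robots at rational points along all these curves, including bends and branch points, at spacing between $0.4$ and $0.9$.

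The robots outside the arms, together with the centers, form the following *nets*.

- Each occurrence has a net. It contains the lead of the variable's arm and one lead of the crossing switch.
- Each clause has a net. It contains the other leads of the crossing switches of that clause.
- The *backbone* consists of all centers, tethers and face trees.

Each net is connected by pairs at distance at most $0.9$. For the backbone this holds because the dual of a plane graph is connected. Call a pair of robots *close* if its initial distance is at most $1.02$. Every close pair lies in one net, or is consecutive on an arm, or consists of the tenth robot of an arm and the first robot of its lead. Also $m\le Ln^{c_0}$ for an absolute constant $c_0$.

*Satisfiable formulas.* Fix a satisfying assignment. We move only the centers, each by $6\varepsilon$. If $u,v$ are unit vectors with $\langle u,v\rangle\ge7/25$, then

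$$|(1+\varepsilon)u-6\varepsilon v|^2\le1-1.36\,\varepsilon+37\varepsilon^2\le1 .$$

So a center moved in direction $v$ becomes adjacent to the first robot of the arm in direction $u$.

Move the center of a true variable in direction $a$, which attaches the arms $a,a',b$. Move the center of a false variable in direction $z$, which attaches $c$ and $b$. Move a crossing center toward its clause if its literal is true, and toward its variable otherwise. The backbone stays connected, and every $b$-arm and every other net is attached to it. The remaining arms hang on their leads. There are $4n$ centers, so the cost is at most $24n\varepsilon$.

*Unsatisfiable formulas.* Suppose a connected placement has cost less than $\varepsilon L^{1/r}$. We show that the formula is satisfiable. Fewer than $L$ robots move by $\varepsilon$ or more. Every move is shorter than $\varepsilon L=0.01$, so only close pairs can be adjacent.

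Call an arm *taut* if all of its consecutive pairs, starting from the center, are adjacent. By connectivity, every $b$-arm is taut, and on every other arm all consecutive pairs from the tenth robot outward are adjacent. An occurrence net or clause net can reach the backbone only through the first ten pairs of one of its arms. Hence each of these nets has a taut arm.

Let $y_0$ be the displacement of a center, and $y_{u,k}$ the displacement of the $k$th robot on its arm in direction $u$. If this arm is taut, that robot ends within distance $k$ of the center. Projecting on $u$ gives

$$\langle u,y_0\rangle\ge\varepsilon-|y_{u,k}|\qquad(k=1,\dots,L). \tag{2}$$

Suppose some convex combination of the directions of the taut arms of a switch is zero. Taking the same combination of (2) shows that, for every $k$, some $y_{u,k}$ has length at least $\varepsilon$. Then at least $L$ robots move by $\varepsilon$ or more, which is impossible.

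So no crossing switch has two taut arms. By (1), no variable switch has a taut $c$-arm together with a taut $a$-arm or $a'$-arm. Set a variable to false exactly when its $c$-arm is taut. Each clause net has a taut arm at some crossing switch. The opposite arm of that switch is not taut, so the taut arm of the occurrence net is the one at the variable. This occurrence satisfies the clause.

*The gap.* The two cases differ by a factor of at least $L^{1/r}/(24n)$. We may assume $\eta<1/r$ and $n>24$. Take $L=n^K$ for an integer $K\ge(c_0+2)/\eta$. Since $m\le n^{K+c_0}$, the factor exceeds $m^{1/r-\eta}$, and the construction has polynomial size. □

## 3 O(1) approximation for ConMax

### 3.1 Predetermined topology

**Definition 3** A placement *realizes* a set $F$ of pairs of robots if every pair in $F$ is adjacent. Let $\operatorname{val}(F)$ be the least movement of a placement that realizes $F$.

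Computing $\operatorname{val}(F)$ is the problem TopolMax of Anari et al. (2016). We need their ellipsoid-based result in the following form.

**Lemma 3** *Given $F$ and a rational $\delta>0$, a rational placement that realizes $F$ with movement at most $\operatorname{val}(F)+\delta$ can be computed in time polynomial in the input size, including $d$ and the encoding length of $\delta$.*

*Proof* Let $M$ be a rational upper bound on the diameter of the input. We minimize $s$ subject to $|q_i-p_i|\le s\le M+2$ for all $i$, and $|q_i-q_j|\le1$ for $ij\in F$. This set is convex and bounded, and membership is easy to test. It contains the ball of radius $1/4$ around the point with all $q_i=p_1$ and $s=M+1$. The ellipsoid method therefore optimizes over it to any additive accuracy (Grötschel et al. 1988). Moving the answer slightly toward the center of that ball makes it exactly feasible. □

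**Lemma 4** *If a path $P$ is the concatenation of $k$ subpaths, each with $\operatorname{val}\le\sigma$, then $\operatorname{val}(P)\le(2k-1)\sigma$.*

*Proof* Realize the subpaths separately. In order along $P$, translate each one so that its first robot agrees with the last robot of the previous one. The $j$th translation has length at most $2(j-1)\sigma$. □

### 3.2 Small optimum

Fix a rational $\delta$ with $0<\delta\le2^{-22}$. We look for a connected placement of movement $O(\delta)$, assuming $OPT\le\delta$.

**Definition 4** A pair of robots is *short* if its initial distance is at most $3/4$. The components of the graph of short pairs are the *clusters*. A *link* is a pair of robots in different clusters at initial distance at most $1+2\delta$. The links form a multigraph $H$ whose vertices are the clusters.

A single link has $\operatorname{val}\le\delta$. A spanning tree of $H$ is a forest when viewed as a graph on the robots.

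**Definition 5** Links $uv$ and $vw$ are *aligned at $v$* if $|p_u-2p_v+p_w|\le1/8$. Distinct links $vw$ and $vw'$ are *twins* if $|p_w-p_{w'}|\le1/4$. A link without a twin is *lone*.

Twins are parallel edges of $H$. If $uv$ is aligned at $v$ with two different links, then those two are twins. So in any set of links that contains no pair of twins, each link is aligned with at most one other link at each of its ends. Such a set splits uniquely into maximal sequences, open or cyclic, in which consecutive links are aligned.

We use this in two cases. For a spanning tree $T$ of $H$, the sequences are paths, and we call them the *strands* of $T$. For the set of all lone links, we call the sequences *tracks*. The next lemma says that strands can be handled independently, at the price of a constant factor.

**Lemma 5** *Let $T$ be a spanning tree of $H$ and let $\rho\le10^{-5}$. If $\operatorname{val}(S)\le\rho$ for every strand $S$ of $T$, then $\operatorname{val}(T)\le401\rho$.*

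*Proof* For each strand $S$, fix a placement $y^S$ that realizes $S$ with movement at most $\rho$. Root each component of the forest $T$. We define a target $t_v$ and a final position $q_v$ for each robot, from the roots downward.

For a root, let $q_v=t_v=p_v$. If $v$ has parent $u$ and the link $uv$ lies in the strand $S$, let $t_v=y^S_v$, and let $q_v$ be the point nearest to $t_v$ in the closed unit ball around $q_u$. Then $q$ realizes $T$. Put $g_v=q_v-t_v$. It suffices to prove by induction that $|g_v|\le400\rho$.

Suppose $g_v\neq0$. Then $n=q_u-q_v$ is a unit vector and $g_v=|g_v|n$. Therefore

$$1+|g_v|=\langle n,q_u-t_v\rangle=\langle n,y^S_u-y^S_v\rangle+\langle n,t_u-y^S_u\rangle+\langle n,g_u\rangle .$$

The first term on the right is at most $1$, so

$$|g_v|\le|t_u-y^S_u|+\langle n,g_u\rangle\le2\rho+\langle n,g_u\rangle. \tag{3}$$

If $g_u=0$, we are done. Otherwise $u$ has a parent $w$, the vector $n'=q_w-q_u$ has unit length, and $g_u=|g_u|n'$.

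If $wu$ lies in $S$, then $t_u=y_u^S$, and (3) gives $|g_v|\le|g_u|\le400\rho$.

If not, then $wu$ and $uv$ are not aligned. By (3) and the induction hypothesis, each of $w,u,v$ has moved at most $403\rho$. Hence

$$|n'-n|=|q_w-2q_u+q_v|\ge\tfrac18-4\cdot403\rho\ge\tfrac1{10}.$$

Thus $\langle n,n'\rangle=1-|n'-n|^2/2\le199/200$, and (3) gives $|g_v|\le2\rho+\frac{199}{200}\cdot400\rho=400\rho$. □

It remains to find a tree whose strands are cheap. A link can have many aligned continuations in $H$, so the possible strands overlap in complicated ways. Local exchanges remove this difficulty. Call a link of $T$ *interior* if it is aligned with links of $T$ at both of its ends.

**Lemma 6** *If an interior link of a spanning tree $T$ has a twin, then replacing it by that twin gives a spanning tree with fewer aligned pairs.*

*Proof* Let $uv,vw,wx$ be consecutive links of a strand, and let the twin of $vw$ be $vw'$. The other case is symmetric. Twins are parallel in $H$, so the result is a spanning tree.

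Removing $vw$ destroys two aligned pairs. Adding $vw'$ creates at most one at $v$. Suppose it also creates one at $w'$, with a link $w'x'$ of the tree. Both $|p_v-2p_w+p_x|$ and $|p_v-2p_{w'}+p_{x'}|$ are at most $1/8$, so

$$|p_x-p_{x'}|\le2|p_w-p_{w'}|+\tfrac14\le\tfrac34 .$$

Then $wx$ and $w'x'$ join the same two clusters. They are different links, because $w'\ne w$ and $w'$ is not in the cluster of $x$. This is impossible in a tree. □

Once no such exchange is possible, the interior links of every strand lie along one track. The tracks are disjoint and known in advance, so we can control them by a partition matroid.

Call a set of links *heavy* if the algorithm of Lemma 3 returns a movement greater than $2\delta$ for it, and *light* otherwise. A heavy set has $\operatorname{val}>\delta$, and a light set has $\operatorname{val}\le2\delta$.

Cut each cyclic track open at an arbitrary place. Scan each track from one end, adding links to the current *block*. As soon as the block is heavy, close it and start a new one. All blocks of a track are then heavy, except possibly the last. Every block becomes light or empty when its last link is removed.

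> **Algorithm 1** ConMax with a small budget $\delta$
>
> 1. Compute the clusters, links, tracks and blocks.
> 2. Find a spanning tree $T$ of $H$ that omits at least one link of every heavy block. If there is none, report failure.
> 3. While some interior link of $T$ has a twin, replace it by that twin.
> 4. Apply Lemma 3 to $T$ together with all short pairs, and return the placement.

**Theorem 2** *Algorithm 1 runs in polynomial time, and any placement it returns is connected. If $OPT\le\delta\le2^{-22}$, it returns a placement of movement at most $16000\,\delta$.*

*Proof* The blocks are disjoint. So the sets of links that omit a link of every heavy block are the independent sets of a partition matroid. Step 2 intersects this matroid with the graphic matroid of $H$, which takes polynomial time (Edmonds 1979). A tree has at most $m$ aligned pairs, so by Lemma 6, Step 3 makes at most $m$ exchanges. The tree $T$ and the short pairs together connect all robots, so the output is connected.

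Suppose $OPT\le\delta$. In an optimal placement, every adjacent pair of robots from different clusters is a link. These links contain a spanning tree $T^*$ of $H$, and $\operatorname{val}(T^*)\le\delta$. Thus $T^*$ contains no heavy block, and Step 2 succeeds. Step 3 adds and removes only links that have twins, whereas blocks consist of lone links. So the final tree $T$ contains no heavy block either.

Consider a strand $S$ of the final tree. Its interior links are lone, so they are consecutive on one track. If that track is cyclic, the cut may split them, so they form at most two stretches of the opened track. A stretch contains no heavy block, and therefore meets at most two blocks. Its part in each block consists of a subset of a light set and at most one further link.

Counting also its two end links, $S$ is a concatenation of at most $2\cdot2\cdot2+2=10$ subpaths with $\operatorname{val}\le2\delta$. By Lemma 4, $\operatorname{val}(S)\le38\delta<10^{-5}$.

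By Lemma 5, some placement realizes $T$ with movement at most $401\cdot38\,\delta=15238\,\delta$. This is less than $1/8$, so the same placement realizes all short pairs. Step 4 loses a further $\delta$ at most. □

### 3.3 Large optimum

We now obtain movement $O(OPT+1)$, using the following result.

**Lemma 7** (Berman et al. 2011) *There is an absolute constant $\beta\ge1$ and a polynomial-time $\beta$-approximation algorithm for the following problem. Given pebbles on the vertices of an unweighted connected graph, move them so that the occupied vertices induce a connected subgraph, minimizing the largest number of edges traversed by a pebble. Pebbles may share a vertex.*

In fixed dimension one can apply Lemma 7 to a fine grid. In general the grid has exponential size, and we need a smaller set of candidate locations. Rerouting a chain of robots through input points may lengthen it, and this extra length must not accumulate along the chain. The next lemma shows how to avoid that. Its starting point, inequality (4), is a Pythagorean estimate of the kind used in the traveling salesman theorem of Jones (1990).

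**Lemma 8** *Let $k,R>0$, and let $\gamma:[0,k]\to\mathbb R^d$ be a 1-Lipschitz curve, every point of which is within distance $R$ of an input point. Then there is a 1-Lipschitz curve $\zeta:[0,k]\to\mathbb R^d$ such that*

1. *$|\zeta(t)-\gamma(t)|\le13R$ for all $t$;*
2. *$\zeta(0)$ is an input point within distance $R$ of $\gamma(0)$;*
3. *every $\zeta(t)$ lies in the convex hull of at most three input points.*

*Proof* Extend $\gamma$ by a constant to $[0,k+4R]$. The *deviation* of an interval is the largest distance, at equal times, between $\gamma$ and the affine map that agrees with $\gamma$ at the two ends. If an interval has length $L$, average velocity $v$ and deviation $h$, then

$$L|v|^2+4h^2/L\le L. \tag{4}$$

This is clear if $h=0$. Otherwise let the deviation be attained $s$ time units after the start, with difference vector $e$. The average velocities $v+e/s$ and $v-e/(L-s)$ of the two parts have norm at most $1$. Adding their squared norms with weights $s$ and $L-s$ gives $L|v|^2+h^2\big(\frac1s+\frac1{L-s}\big)\le L$, which implies (4).

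*A polygon through input points.* Put $t_0=0$. While $t_j<k$, let $t_{j+1}$ be the first time at which $[t_j,t_{j+1}]$ has deviation $2R$, or $k+4R$ if there is no such time. By (4), every piece has length $L_j=t_{j+1}-t_j\ge4R$. So the process stops at some $t_J\ge k$. Every piece has deviation at most $2R$, with equality except possibly for the last piece.

Choose input points $a_j=\gamma(t_j)+e_j$ with $|e_j|\le R$. Let $f$ be affine on each piece, with $f(t_j)=a_j$. Then $|f-\gamma|\le3R$. If $v_j$ is the average velocity of $\gamma$ on piece $j$, the velocity of $f$ there is

$$w_j=v_j+(e_{j+1}-e_j)/L_j,\qquad\text{so}\qquad|w_j|\le1+2R/L_j\le3/2 .$$

From $|w_j|^2\le|v_j|^2+2\langle w_j,w_j-v_j\rangle$ and (4) we get

$$L_j|w_j|^2\le L_j-16R^2/L_j+2\langle w_j,e_{j+1}-e_j\rangle. \tag{5}$$

For the last piece, (5) holds after adding $4R\ge16R^2/L_j$ to the right side.

*Cutting the corners.* For $0<j<J$, put

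$$\theta_j=|w_j-w_{j-1}|,\qquad\kappa_j=\min\{4R/\theta_j,\ L_{j-1}/2,\ L_j/2\},$$

where $4R/0=\infty$. On $[t_j-\kappa_j,t_j+\kappa_j]$, replace $f$ by the affine map with the same end values. Call the resulting curve $\Gamma$. Each of its points lies in the convex hull of at most three of the $a_j$.

The cut at $t_j$ displaces the curve by at most $\kappa_j\theta_j/2\le2R$, so $|\Gamma-\gamma|\le5R$. It lowers the integral of the squared speed by $\kappa_j\theta_j^2/2$. We also have

$$2R\theta_j-\kappa_j\theta_j^2/2\le8R^2/L_{j-1}+8R^2/L_j. \tag{6}$$

Indeed, the left side is zero if $\kappa_j=4R/\theta_j$. Otherwise it is at most $2R^2/\kappa_j=4R^2/\min\{L_{j-1},L_j\}$.

*Bounding the length.* Let $\mu_j$ be the midpoint of piece $j$, and put $\Phi_j=\langle w_j,e_j+e_{j+1}\rangle$. Then $|\Phi_j|\le3R$, and

$$\langle w_{j-1},e_j-e_{j-1}\rangle+\langle w_j,e_{j+1}-e_j\rangle=\Phi_j-\Phi_{j-1}+2\langle w_{j-1}-w_j,e_j\rangle .$$

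The last term is at most $2R\theta_j$. Combining this with (5) for pieces $j-1$ and $j$, and with (6), gives

$$\int_{\mu_{j-1}}^{\mu_j}|\Gamma'|^2=\tfrac12L_{j-1}|w_{j-1}|^2+\tfrac12L_j|w_j|^2-\tfrac12\kappa_j\theta_j^2\le\mu_j-\mu_{j-1}+\Phi_j-\Phi_{j-1},$$

with an extra $2R$ on the right if piece $j$ is the last one. These inequalities telescope. Since $|\Gamma'|\le(1+|\Gamma'|^2)/2$, the length of $\Gamma$ between any two midpoints $\mu_i<\mu_j$ is at most $\mu_j-\mu_i+4R$.

The midpoints divide $[0,t_J]$ into intervals. On each of them, the integral of $\max\{|\Gamma'|-1,0\}$ is at most $2R$. For $f$ this follows from $|w_j|\le1+2R/L_j$, and by convexity a cut does not increase the integral. Let $\lambda(t)$ be the length of $\Gamma$ on $[0,t]$. Any interval $[s,t]$ consists of a part between midpoints and at most two leftover parts, so

$$\lambda(t)-\lambda(s)\le t-s+8R\qquad(s\le t). \tag{7}$$

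*Slowing down.* Put $\sigma(t)=\min_{0\le s\le t}\{\lambda(s)+t-s\}$. This function is nondecreasing and 1-Lipschitz, and $\sigma(0)=0$. By (7), $\lambda(t)-8R\le\sigma(t)\le\lambda(t)$. Let $\zeta(t)$ be the point of $\Gamma$ at arc length $\sigma(t)$. Then $\zeta$ is 1-Lipschitz, $\zeta(0)=a_0$, and $|\zeta(t)-\Gamma(t)|\le8R$. All three properties follow. □

**Lemma 9** *There is a connected placement of movement at most $44(OPT+1)$ in which every robot lies in the convex hull of at most four input points.*

*Proof* Assume $m\ge2$. Put $R=OPT+1$ and $D=\lceil14R\rceil\le15R$. Take an optimal placement $q$ and a rooted spanning tree of its unit disk graph.

We use the standard long-path decomposition. Every non-leaf robot selects a child of maximum height. The *main path* starts at the root and follows selected children. Every other path starts with the edge from a robot to an unselected child and then follows selected children. These paths partition the edges.

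Let $u_0,\dots,u_k$ be a path other than the main one. Its *parent path* $u'_0,\dots,u'_{k'}$ is the one containing the edge from $u_0$ to its selected child. If $u_0=u'_j$, then $k'\ge j+k$.

Call a path *long* if it is the main path or has at least $D$ edges. The parent of a long path is long. For each long path $u_0,\dots,u_k$, apply Lemma 8 to the piecewise affine curve with $\gamma(i)=q_{u_i}$, obtaining a curve $\zeta$. Place its robots as follows.

- For $i\ge D$, place $u_i$ at $\zeta(i-D)$.
- On the main path, place $u_i$ at $\zeta(0)$ for $0\le i<D$.
- On any other long path, let $u_0=u'_j$, and let $\bar\zeta$ be the curve of the parent path. For $1\le i<D$, place $u_i$ at $(1-\frac iD)\,\bar\zeta(j)+\frac iD\,\zeta(0)$.

In the third case $k'\ge j+D$, so the robot $u'_{j+D}$ exists and is placed at $\bar\zeta(j)$. The points $\bar\zeta(j)$ and $\zeta(0)$ are within $13R$ and $R$ of $q_{u_0}$, respectively. Their distance is thus at most $14R\le D$, so $u'_{j+D},u_1,u_2,\dots,u_k$ is a chain of adjacent robots.

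It follows that the robots placed so far are connected. Each lies in the convex hull of at most four input points, because $\zeta(0)$ is an input point. Each is within $13R+D$ of its position in $q$.

For a remaining robot $v$, let $u$ be its nearest placed ancestor. The edge from $u$ toward $v$ starts a path with fewer than $D$ edges, and that path is a longest one in its branch. So $v$ is fewer than $D$ edges below $u$. Place $v$ at the new position of $u$.

Every robot is now within $13R+2D\le43R$ of its position in $q$, and hence within $44R$ of its starting point. □

> **Algorithm 2** ConMax with an additive error
>
> 1. If the input has diameter at least $2m$, move all robots to $p_1$ and stop.
> 2. Let $V$ be the set of convex combinations of at most five input points whose coefficients are multiples of $1/(16m^2)$. Let $G$ be the graph on $V$ that joins points at distance at most $1+1/m$.
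> 3. Apply Lemma 7 to $G$ with pebbles at $p_1,\dots,p_m$, obtaining positions $x_1,\dots,x_m$.
> 4. Return $q_i=x_1+\frac m{m+1}(x_i-x_1)$ for $i=1,\dots,m$.

Step 4 is the homothety used by Anari et al. (2016).

**Theorem 3** *Algorithm 2 runs in polynomial time and returns a connected placement of movement at most $91\beta(OPT+1)$.*

*Proof* Let $\Delta$ be the diameter of the input. A connected placement has diameter at most $m-1$, so $\Delta\le m+2\,OPT$. If $\Delta\ge2m$, Step 1 has movement at most $\Delta\le4\,OPT$.

Assume $\Delta<2m$. The set $V$ has size $O(m^{13})$ in every dimension. Given a convex combination of five input points, round four coefficients down and add the remainder to the fifth. This gives a point of $V$ within distance $4\Delta/(16m^2)\le1/(2m)$. Two points at distance at most $1$ are thus rounded to equal or adjacent vertices of $G$. Rounding points along segments shows that every vertex is connected to an input point and that the input points are connected to each other. So $G$ is connected.

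Put $R=OPT+1$, and let $y$ be the placement of Lemma 9. Its rounded positions induce a connected subgraph of $G$. The segment from $p_i$ to $y_i$ lies in the convex hull of five input points. Dividing it into $\lceil44R\rceil$ equal parts and rounding the division points gives a walk in $G$ from $p_i$ to the rounding of $y_i$. So the optimum in $G$ is at most $45R$.

Edges of $G$ have length at most $2$, hence $|x_i-p_i|\le90\beta R$. The points $x_i$ are connected at range $1+1/m$, so the points $q_i$ are connected at range $1$. Finally, $|x_i-x_1|\le(m-1)(1+1/m)$, so Step 4 moves each robot by less than $1$. □

### 3.4 Combining the two algorithms

**Theorem 4** *There is a deterministic $2^{29}\beta$-approximation algorithm for ConMax on points of $\mathbb Q^d$, where $\beta$ is the absolute constant of Lemma 7. Its running time is polynomial in the input size, with $d$ part of the input. For every $r\ge1$, its output is also a $2^{29}\beta\,m^{1/r}$-approximation for $\mathrm{Con}_r$.*

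*Proof* If the input is connected, move nothing. Otherwise some pair at distance greater than $1$ has to become adjacent. Its squared distance is a rational number of polynomial encoding length. So we can compute a polynomially bounded integer $B\ge22$ with $OPT\ge2^{-B}$.

Run Algorithm 1 for $\delta=2^{-22},2^{-23},\dots,2^{-B}$, run Algorithm 2, and return the placement of least movement.

If $OPT\le2^{-22}$, one of the budgets satisfies $OPT\le\delta<2\,OPT$, and Theorem 2 gives movement at most $32000\,OPT$. Otherwise Theorem 3 gives movement at most $91\beta(1+2^{22})\,OPT\le2^{29}\beta\,OPT$.

The $\ell_r$ norm of the moves is at most $m^{1/r}$ times the longest move, and the optimum of $\mathrm{Con}_r$ is at least $OPT$. This proves the last statement. □

## 4 Concluding remarks

Theorems 1 and 4 decide both parts of the constant-factor conjecture of Anari et al. (2016), with the negative part conditional on $\mathcal P\ne\mathcal{NP}$. Under the same condition, the best approximation exponent for $\mathrm{Con}_r$ is exactly $1/r$, both in the plane and in unbounded dimension.

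We have not optimized the constant in Theorem 4. It is far from the known lower bound of $2-\sqrt2/2$, and finding the true threshold for ConMax remains open. Lemmas 5 and 8 both rely on the Euclidean inner product. We do not know whether a constant factor is possible when distances are measured in a polyhedral norm.
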